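\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Decidability and Undecidability of Univariate Real Algebra with Predicates for Almost Integer Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We extend univariate real algebra by the predicates ``$x^n$ is within $\psi(|x|)$ of an integer,'' where $\psi$ is a fixed positive semialgebraic function, defined over $\Q$ and tending to zero. The resulting theory is decidable if and only if $x^2\psi(x)\to\infty$. The undecidability proof uses the recent negative solution of Hilbert's Tenth Problem over $\Q$. From the classical problem over $\Z$, our method also produces a fixed simple linear recurrence with one real parameter for which, given initial values, positivity and the existence of a zero over the parameter interval are both undecidable.
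\end{abstract}

\section{Introduction}

Sentences of real algebra can be decided, while sentences that also mention the integers in general cannot. Passmore~\cite{passmore} found a decidable language between the two. It has one real variable $x$, polynomial inequalities, and the predicates $(x^n\in\Q)$ and $(x^n\in\Z)$.

In Diophantine approximation and in the analysis of rounding, one asks instead whether a number is \emph{close} to an integer. Let $\|y\|$ be the distance from $y$ to $\Z$. Fix a tolerance $\psi$, and write $(x^n\approx\Z)$ for $\|x^n\|<\psi(|x|)$. Consider the sentence
\begin{equation}\label{eq:intro}
\forall x\,\bigl(x>10\wedge(x\approx\Z)\wedge(x^3\approx\Z)\ \Rightarrow\ (x^2\approx\Z)\bigr).
\end{equation}
With exact integrality it would be trivial. It is true for $\psi(x)=x^{-3}$ and false for $\psi(x)=x^{-3/2}$. For which tolerances can all such sentences be decided? We answer this for every semialgebraic tolerance.

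\begin{theorem}[Boundary of decidability]\label{thm:main}
Let $\psi:[0,\infty)\to(0,\infty)$ be semialgebraic over $\Q$, with $\psi(x)\to0$ as $x\to\infty$. Univariate real algebra with the predicates $(x^n\approx\Z)$, $n\ge1$, is decidable iff $x^2\psi(x)\to\infty$.
\end{theorem}

In particular, for rational $\theta>0$, the tolerance $x^{-\theta}$ (capped at $1$ near the origin) gives a decidable theory iff $\theta<2$. Passmore's exact predicates correspond to $\theta=\infty$, so the undecidable range $2\le\theta<\infty$ has decidable theories on both sides.

The new predicates have no coefficients, cannot be nested, and permit no arithmetic on fractional parts. Nevertheless, undecidability already holds for sentences of the form
\begin{equation}\label{eq:form}
\exists x\,\Bigl(x>K\ \wedge\ \bigwedge_{n\in I}(x^n\approx\Z)\ \wedge\ \bigwedge_{n\in J}\neg(x^n\approx\Z)\Bigr).
\end{equation}
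We encode an arbitrary polynomial equation over $\Q$ in the two sets of exponents, and then apply the undecidability of such equations~\cite{openai,bb}.

The method also applies to infinite families of univariate problems generated by a recurrence. Here only the classical undecidability theorem over $\Z$ is needed.

\begin{theorem}[One real parameter]\label{thm:rec}
There is a fixed recurrence
\[
u_{t+r}(h)=c_{r-1}(h)u_{t+r-1}(h)+\dots+c_0(h)u_t(h),\qquad c_j\in\Q[h],
\]
which is simple (has distinct characteristic roots) for every $h\in(0,1]$, and for which both questions below are undecidable. The input is $u_0,\dots,u_{r-1}\in\Q[h]$.
\begin{enumerate}
\item Is $u_t(h)\ge0$ for all $t\in\N$ and all real $h\in(0,1]$?
\item Is $u_t(h)=0$ for some $t\in\N$ and some real $h\in(0,1]$?
\end{enumerate}
\end{theorem}

For the first question one parameter is optimal, since positivity of simple rational recurrences without parameters has recently been shown decidable~\cite{simple1,simple2}.

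\section{Preliminaries}

A \emph{tolerance} is a function $\psi:[0,\infty)\to(0,\infty)$ tending to $0$ at infinity. It is \emph{semialgebraic over $\Q$} if its graph is definable without parameters in the real field. In that case $\psi(x)\sim cx^{-\theta}$ for some $c>0$ and rational $\theta>0$, and $\psi(x)-1/x$ eventually has constant sign. See~\cite{bpr} for these facts and for the decidability of the real field.

Let $T_\psi$ be the set of true sentences $\exists x\,\varphi(x)$, where $\varphi$ is a Boolean combination of inequalities $p(x)>0$ with $p\in\Z[x]$ and predicates $(x^n\approx\Z)$. Universal sentences are handled by negation, so Theorem~\ref{thm:main} concerns the decidability of $T_\psi$.

\begin{definition}[Pattern]
A pattern is a pair $(I,J)$ of disjoint finite sets of positive integers. It is $\psi$-realisable if there are arbitrarily large $x$ with $\|x^n\|<\psi(x)$ for all $n\in I$ and $\|x^n\|\ge\psi(x)$ for all $n\in J$.
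\end{definition}

We use two undecidability theorems.
\begin{description}
\item[(H$\Z$)] There is $P\in\Z[b,a_1,\dots,a_\nu]$ such that the set of $b\in\N$ for which $P(b,\cdot)$ has an integer zero is undecidable~\cite{mat}.
\item[(H$\Q$)] No algorithm decides whether a polynomial with integer coefficients, in any number of variables, has a rational zero. This is proved in the 2026 preprints~\cite{openai,bb}.
\end{description}
Our estimates hold beyond thresholds that we never compute. The next observation explains why this suffices.

\begin{lemma}[Unknown thresholds]\label{lem:threshold}
Let $\mathcal A$ be recursively enumerable and undecidable, let $\mathcal B$ be a set, and let $f$ be computable. Suppose that $a\notin\mathcal A$ iff $f(a,K)\in\mathcal B$ for some $K\in\N$. Then $\mathcal B$ is undecidable.
\end{lemma}
\begin{proof}
Otherwise the complement of $\mathcal A$ would be recursively enumerable too. \qed
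\end{proof}

We also need two elementary facts. First, a \emph{Cauchy matrix} $(1/(\alpha_i+\beta_l))_{i,l}$ is nonsingular when the $\alpha_i$ are distinct and the $\beta_l$ are distinct. Second, every $\chi$-colouring of an $R\times R$ grid has a monochromatic $r\times r$ subgrid when $R=r\chi\binom{r\chi}{r}$. Indeed, each column has $r$ cells of one colour among its first $r\chi$, and some $r$ columns agree on both the cells and the colour.

We write $[u^k]f$ for a coefficient of $f$, and $\supp f$ for the set of exponents with non-zero coefficient. The notation $\alpha\equiv\beta+O(\eta)$ means $\|\alpha-\beta\|=O(\eta)$. Estimates are taken as $x\to\infty$, usually along a sequence, and their constants may depend on all the fixed data.

\section{Decision Procedure}

\subsection{Coarse tolerances}

When the tolerance is much larger than $x^{-2}$, the predicates are logically independent near infinity.

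\begin{lemma}[Independence]\label{lem:indep}
Let $\psi$ be a semialgebraic tolerance with $x^2\psi(x)\to\infty$. Then every pattern $(I,J)$ is $\psi$-realisable.
\end{lemma}
\begin{proof}
Let $m\ge1$ bound the elements of $I\cup J$, and let $B$ be a large integer.

[Case 1: eventually $\psi(x)\ge1/x$.] Put $\tau_n=1/2$ for $n\in J$ and $\tau_n=0$ otherwise. Starting from $x_0=B$, choose $x_1,\dots,x_m>0$ with
\[
x_n^n\in\tau_n+\Z,\qquad |x_n^n-x_{n-1}^n|\le1/2 .
\]
Then $|x_n-x_{n-1}|\le(1+o(1))/(2nB^{n-1})$. Hence $x=x_m$ satisfies
\[
|x^n-x_n^n|\le\frac{(1+o(1))\,n}{2(n+1)B}<\frac1x\qquad(1\le n\le m).
\]
So $\|x^n\|<\psi(x)$ for $n\in I$, and $\|x^n\|>1/2-1/x>\psi(x)$ for $n\in J$.

[Case 2: eventually $\psi(x)<1/x$.] Let $f(X)=X+\sum_{k=1}^m z_kX^{-k}$. For $n\le m$, the coefficient $[X^{-1}]f^n$ is $nz_n$ plus an integer polynomial in $z_1,\dots,z_{n-1}$. We may therefore choose rationals $z_1,\dots,z_m$ in turn so that this coefficient is $1$ for $n\in J$ and $0$ for $n\in I$.

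Let $\lambda\ge2$ be a common denominator of the $z_k$. Then $\lambda f(X/\lambda)$ has integer coefficients, and the coefficient of $X^{-1}$ in its $n$th power is $\lambda^{n+1}[X^{-1}]f^n$. Take $x=\lambda f(B/\lambda)$. For $n\in I$ we get $\|x^n\|=O(x^{-2})=o(\psi(x))$. For $n\in J$ we get $\|x^n\|\sim\lambda^{n+1}/x$, which exceeds $\psi(x)$. \qed
\end{proof}

\begin{theorem}[Decidability]\label{thm:dec}
If the tolerance $\psi$ is semialgebraic over $\Q$ and $x^2\psi(x)\to\infty$, then $T_\psi$ is decidable.
\end{theorem}
\begin{proof}
The predicates are invariant under $x\mapsto-x$, so it suffices to decide whether $\varphi$ holds at some $x\ge0$. Compute a positive integer $K$ exceeding every real root of the non-zero polynomials in $\varphi$.

On $[0,K]$, the predicate $(x^n\approx\Z)$ is the disjunction of $|x^n-a|<\psi(x)$ over the integers $0\le a\le K^n$. Satisfiability there is a question of real algebra.

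On $(K,\infty)$, every polynomial inequality has a constant truth value. Substituting these values leaves a propositional formula in the predicates. By Lemma~\ref{lem:indep}, it holds at some $x>K$ iff it is propositionally satisfiable. \qed
\end{proof}

\subsection{Very fine tolerances}

At the other extreme, patterns are governed by divisibility of exponents, as in~\cite{passmore}. The next result is not needed for Theorem~\ref{thm:main}. It shows that the lower bound on $\psi$ in Sec.~\ref{sec:undec} cannot be dropped from our result on patterns.

\begin{proposition}[Return to divisibility]
Let $\psi$ be a continuous tolerance with $\psi(x)=O(x^{-k})$ for every $k$. Let $(I,J)$ be a pattern with $I\ne\emptyset$, and put $d=\gcd I$ and $m=\max I$. Then $(I,J)$ is $\psi$-realisable iff $J$ contains no multiple of $d$ smaller than $m$.
\end{proposition}
\begin{proof}
$(\Rightarrow)$ Take a large $x$ realising the pattern, and let $a_n$ be the integer nearest $x^n$. For $n\in I$, the integer $a_n^m-a_m^n$ is $o(1)$, hence zero. So $\alpha=a_m^{1/m}$ satisfies $\alpha^n\in\Z$ for all $n\in I$. Thus $\alpha^d$ is rational and an algebraic integer, so $\alpha^d\in\Z$. If $d\mid n$ and $n<m$, then $\|x^n\|\le|x^n-\alpha^n|\le|x^m-\alpha^m|<\psi(x)$, so $n\notin J$.

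$(\Leftarrow)$ Let $\alpha=p^{1/d}$ with $p$ a large prime. By continuity there is $x\in(\alpha,\alpha+1)$ with $x^m-\alpha^m=\psi(x)/2$. Then $x^n-\alpha^n\sim\frac{n}{2m}x^{n-m}\psi(x)$ for each $n$. This gives the required inequality for $n\in I$ and for multiples $n>m$ of $d$. If $d\nmid n$, then $|p^n-a^d|\ge1$ for all $a\in\Z$. So $\|\alpha^n\|$, and hence $\|x^n\|$, is at least a positive constant times $x^{-n(d-1)}$. \qed
\end{proof}

\section{Undecidability}\label{sec:undec}

We shall expand $x$ in base $B$, where $B$ is the integer nearest to $x$ itself. One group of predicates confines the non-zero digits to chosen positions. A second group tests quadratic forms in those digits. At tolerances of order $x^{-2}$ these tests can pass when the form is non-zero, so we repeat each test many times and show that some repetition must be exact.

\subsection{Zero coefficients of a product}

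We first put equations over $\Q$ into a shape suited to digits. A \emph{product problem} consists of finite sets $F_0\subseteq F$, $F_0'\subseteq F'$ and $S\subseteq F+F'$ of natural numbers. A \emph{solution} is a pair $f,f'\in\Q[u]$ with
\[
F_0\subseteq\supp f\subseteq F,\qquad F_0'\subseteq\supp f'\subseteq F',\qquad [u^\sigma]ff'=0\quad(\sigma\in S).
\]
(The prime does not denote a derivative.) Any solution can be scaled to have integer coefficients.

\begin{lemma}[Equations as product problems]\label{lem:product}
From a polynomial equation with integer coefficients one can compute a product problem which is solvable iff the equation has a rational solution.
\end{lemma}
\begin{proof}
By adding unknowns, and using $2ab=(a+b)^2-a^2-b^2$, we obtain an equisolvable system of equations $a+b+c=0$ and $a^2=b$, together with one equation $v=1$. Unknowns may repeat within an equation. Replacing each $a^2=b$ by $a^2=bv$, and $v=1$ by $v\ne0$, preserves solvability over $\Q$.

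Let $\Sigma_1,\Sigma_2$ be the first two elementary symmetric polynomials in four arguments. Add an unknown $w$ with $\Sigma_1(w,w,w,w)=0$. For each earlier unknown $a$, add an unknown $\bar a$ with $\Sigma_1(a,\bar a,w,w)=0$. Thus $w=0$ and $\bar a=-a$, and our equations become
\[
\Sigma_1(a,b,c,w)=0\qquad\text{and}\qquad\Sigma_2(a,\bar a,b,v)=0 .
\]
Rename the unknowns $y_1=v,y_2,\dots,y_\nu$.

Now work in $\Q[u,X_1,\dots,X_\nu]$. Allow $f$ the monomials $1$, $X_i$ and $uX_i$, and require non-zero coefficients at $1$, at every $X_i$ and at $uX_1$. This says exactly that
\[
f=c(1-A),\qquad A=\sum_i p_iX_i(1+y_iu),\qquad c,\,p_i,\,y_1\ne0 .
\]
Allow $f'=f_0'+f_1'+f_2'+f_3'$, where $f_k'$ is homogeneous of degree $k$ in the $X_i$ and has degree at most $k$ in $u$. Require $f_0'\ne0$. Require also that all coefficients of $ff'$ of degree $1$, $2$ or $3$ in the $X_i$ vanish. This is equivalent to $f_k'=f_0'A^k$ for $k\le3$, and gives
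\[
ff'=cf_0'(1-A^4).
\]
For $m=1,2$, the coefficient of $u^mX_iX_jX_kX_l$ in $A^4$ is a positive integer times $p_ip_jp_kp_l\,\Sigma_m(y_i,y_j,y_k,y_l)$. So each equation of our system is the vanishing of one more coefficient of $ff'$.

Finally, substitute $X_i=u^{5^i}$. All exponents in $f$, $f'$ and $ff'$ are at most $4$, so distinct monomials remain distinct. \qed
\end{proof}

\subsection{Writing and reading digits}

Fix an integer $g\ge2$ and put $G=4g$.

\begin{definition}[Layout]
A layout is a non-empty finite set $E$ of positive multiples of $G$ whose least element $L$ and greatest element $L'$ satisfy $2L'+2G\le3L$. We put $M=2L'-L+G$ and
\[
I_E=\{1,\dots,M\}\setminus\bigcup_{e\in E}\{e-g+1,\dots,e\}.
\]
\end{definition}

Note that $L\ge2G$ and $L'+G\le M\le2L-G$. Given numbers $z_e$ for $e\in E$, which we call \emph{digits}, we write
\[
Q_s=\sum_{e+e'=s}z_ez_{e'}\qquad(s\in E+E),
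\]
the sum being over ordered pairs.

\begin{lemma}[Writing digits]\label{lem:write}
Fix rationals $z_e$ with $(e+1)z_e\in\Z$. Let $B\to\infty$ through integers with $Bz_e\in\Z$ for all $e$, and put $x=B+\sum_ez_eB^{-e}$. Then:
\begin{enumerate}
\item $\|x^n\|=O(x^{-g-1})$ for $n\in I_E$.
\item $x^e\equiv ez_e/B+O(B^{-G})$ for $e\in E$.
\item If $s\in E+E$ and $Q_s=0$, then $\|x^n\|=O(x^{-g-1})$ for $s-2g\le n\le s+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $n\le2L'+2$, the binomial theorem and the layout inequality give
\[
x^n=B^n+n\sum_ez_eB^{n-1-e}+\binom n2\sum_{s'}Q_{s'}B^{n-2-s'}+O(B^{-2G}).
\]
Each term $nz_eB^{n-1-e}$ with $e<n$ is an integer. If $n\le M$, the second sum is $O(B^{-G})$. This proves (2). It also proves (1), since $n\in I_E$ and $e\ge n$ imply $e\ge n+g$.

In (3) we have $n>M$, so the first sum contributes an integer. In the second sum, terms with $s'<s$ have exponent at least $2g-2\ge2$, and are integers because $B^2Q_{s'}\in\Z$. The term with $s'=s$ vanishes, and the others are $O(B^{-G})$. \qed
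\end{proof}

Conversely, the predicates indexed by $I_E$ force an expansion of this kind. The digits may now depend on $x$.

\begin{lemma}[Reading digits]\label{lem:read}
Let $x\to\infty$ along a sequence with $\|x^n\|=O(x^{-2})$ for all $n\in I_E$. Write $x=B+\varepsilon$, with $B$ the nearest integer. For large $x$ there are rationals $z_e=O(B^{g-1})$ with $(e+1)z_e\in\Z$ and $Bz_e\in\Z$ such that
\begin{equation}\label{eq:eps}
\varepsilon=\sum_{e\in E}z_eB^{-e}+O(B^{-M-1}).
\end{equation}
In particular $\varepsilon=O(B^{g-L-1})$. Moreover,
\begin{equation}\label{eq:read}
x^n\equiv nz_eB^{n-1-e}+O(B^{-2g})\qquad(e\in E,\ e-g\le n\le e).
\end{equation}
\end{lemma}
\begin{proof}
By induction on $n\in I_E$, we construct digits $z_e$ for $e<n$, with the stated properties, such that
\[
\rho_n:=\varepsilon-\sum_{e<n}z_eB^{-e}=O(B^{-n-1}).
\]
The case $n=1$ is part of the hypothesis, and the case $n=M$ is \eqref{eq:eps}.

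Let $m<n$ be consecutive elements of $I_E$. We have
\begin{equation}\label{eq:lin}
x^n=B^n+nB^{n-1}\varepsilon+O(B^{n-2}\varepsilon^2).
\end{equation}
If $n\le L-g$, then $\varepsilon=\rho_m=O(B^{-n})$, and the error term is $O(B^{-2})$. Otherwise stage $L-g$ has given $\varepsilon=O(B^{g-L-1})$, and the error term is $O(B^{-2g})$ because $n\le2L-G$. The digits with $e<m$ contribute integers to $nB^{n-1}\varepsilon$, since $Bz_e\in\Z$. Hence
\begin{equation}\label{eq:step}
\|nB^{n-1}\rho_m\|=O(B^{-2}).
\end{equation}

[Case 1: $n=m+1$.] Here $nB^{n-1}\rho_m=O(B^{-1})$, so its nearest integer is $0$. By \eqref{eq:step}, $\rho_n=\rho_m=O(B^{-n-1})$.

[Case 2: $m=e-g$ and $n=e+1$ for some $e\in E$.] By \eqref{eq:step}, we have $(e+1)B^e\rho_m=a+O(B^{-2})$ for an integer $a=O(B^{g-1})$. Put $z_e=a/(e+1)$. Then $\rho_n=O(B^{-e-2})$, as required. The derivation of \eqref{eq:step} also applies with $e+2\in I_E$ in place of $n$. Since
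\[
(e+2)B^{e+1}\rho_m=Ba+Bz_e+O(B^{-1}),
\]
it gives $\|Bz_e\|=O(B^{-1})$. The denominator of $Bz_e$ divides $e+1$, so $Bz_e\in\Z$ for large $x$. This completes the induction.

For \eqref{eq:read}, insert \eqref{eq:eps} into \eqref{eq:lin}. Digits before $e$ contribute integers, and digits after $e$ contribute $O(B^{g-2-G})$. Both error terms are $O(B^{-2g})$. \qed
\end{proof}

\subsection{Testing quadratic forms}

The form $Q_s$ becomes visible in $x^n$ when $n$ is near $s$. At that depth, the uncontrolled remainder in \eqref{eq:eps} also contributes, through the term linear in $\varepsilon$. We cancel that term by combining consecutive powers of $x$.

\begin{lemma}[Outcomes of a test]\label{lem:test}
In the setting of Lemma~\ref{lem:read}, let $s\in E+E$. Suppose that $\|x^n\|\le Cx^{-2}$ for $s-2g\le n\le s+2$. Then, along a subsequence, either $Q_s=0$ throughout, or
\[
\frac{Q_s}{B^j}\longrightarrow\frac{2k}{s+2-j}
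\]
for some integers $j,k$ with $0\le j<2g$ and $0<|k|\le2C$.
\end{lemma}
\begin{proof}
Let $s-2g\le n\le s$. Expanding $x=B+\varepsilon$ gives
\begin{align*}
nx^{n+1}-(n+1)Bx^n+B^{n+1}&=\tbinom{n+1}2B^{n-1}\varepsilon^2+O(B^{n-2}|\varepsilon|^3),\\
x^{n+2}-2Bx^{n+1}+B^2x^n&=B^n\varepsilon^2+O(B^{n-1}|\varepsilon|^3).
\end{align*}
Both errors are $O(B^{3g-2G})$, by the layout inequality. Squaring \eqref{eq:eps} and using $L+M=2L'+G$, we obtain
\[
\varepsilon^2=\sum_{s'}Q_{s'}B^{-s'}+O(B^{g-G-2L'}).
\]
Multiply this by $B^{n-1}$ or by $B^n$. Terms with $s'<s$ become integers, because $n-1-s'\ge2$ and $B^2Q_{s'}\in\Z$. Terms with $s'>s$ become $O(B^{-2g})$, because $Q_{s'}=O(B^{2g-2})$. The error term also becomes $O(B^{-2g})$.

Put $q_n=Q_sB^{n-s}$, and let $\delta_n$ be $x^n$ minus its nearest integer. Since $\delta_{n+1}$ and $\delta_{n+2}$ are $O(B^{-2})$, the two expansions reduce to
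\begin{align}
\tbinom{n+1}2\,q_n/B&\equiv-(n+1)B\delta_n+O(B^{-2}),\label{eq:first}\\
q_n&\equiv B^2\delta_n+O(B^{-1}).\label{eq:second}
\end{align}

If $Q_s=0$ infinitely often, we are done. Otherwise $q_s=Q_s$ does not tend to $0$, since its denominator is bounded. On the other hand $q_{s-2g}\to0$. Let $n>s-2g$ be least such that $q_n\not\to0$.

Then $q_n/B=q_{n-1}\to0$. Both sides of \eqref{eq:first} therefore tend to $0$, and the congruence is an equality. Thus
\[
B^2\delta_n=-\tfrac n2\,q_n+O(B^{-1}).
\]
In particular $|q_n|\le2C/n+o(1)$, so $q_n\to q\ne0$ along a subsequence. By \eqref{eq:second}, the number $k=(1+n/2)q$ is an integer. It satisfies $0<|k|\le C(n+2)/n\le2C$. Take $j=s-n$. \qed
\end{proof}

We say that the test at $s$ has \emph{outcome} $0$ or outcome $(j,k)$, respectively. Non-zero outcomes really occur (cf.\ Sec.~\ref{sec:ex}). However, the number of possible outcomes does not depend on the layout, and a non-zero outcome prescribes how $Q_s$ varies with $s$. We now use both facts.

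\subsection{The reduction}

\begin{theorem}[Equations as patterns]\label{thm:undec}
Let $g\ge2$ and $C\ge1$ be integers. Let $\psi$ be any tolerance with $x^{-g}\le\psi(x)\le Cx^{-2}$ for all large $x$. From a polynomial equation with integer coefficients one can compute a pattern which is $\psi$-realisable iff the equation has a rational solution.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:product}, we may start from a product problem. Put $r=|F|+1$ and $\chi=(1+8gC)^{|S|}$. Compute $R$ such that every $\chi$-colouring of an $R\times R$ grid has a monochromatic $r\times r$ subgrid.

We reserve room for $R$ copies of $f$ and $R$ copies of $f'$. The index $i$ will range over $1,\dots,R$, and the index $l$ over $R+1,\dots,2R$. Choose an integer $W>2\max(F\cup F')$, put $b_m=W(4^{R+1}+2^m)$ for $1\le m\le2R$, and define
\begin{align*}
E&=\bigcup_iG(b_i+F)\ \cup\ \bigcup_lG(b_l+F'),\\
J&=\bigcup_iG(b_i+F_0)\ \cup\ \bigcup_lG(b_l+F_0').
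\end{align*}
Here $L\ge GW\,4^{R+1}$ and $L'\le GW(4^{R+1}+4^R+1)$, so $E$ is a layout. For $\sigma\in S$, put $s(i,l,\sigma)=G(b_i+b_l+\sigma)$. Let $I$ consist of $I_E$ together with all integers in $[s-2g,s+2]$, for each $s=s(i,l,\sigma)$. These intervals lie above $M$, so $I\cap J=\emptyset$.

A family of digits $(z_e)_{e\in E}$ amounts to a family of polynomials
\[
f_i=\sum_{\alpha\in F}z_{G(b_i+\alpha)}u^\alpha,\qquad f_l'=\sum_{\alpha\in F'}z_{G(b_l+\alpha)}u^\alpha .
\]
Any two elements of $F\cup F'$ have sum less than $W$, and $2^i+2^l$ determines its two summands. Hence
\begin{equation}\label{eq:bil}
Q_{s(i,l,\sigma)}=2\,[u^\sigma]f_if_l'.
\end{equation}

$(\Leftarrow)$ Let $(f,f')$ be a solution with integer coefficients. Take $f_i=f$ and $f_l'=f'$ for all $i,l$, and apply Lemma~\ref{lem:write}. For $n\in I$ we get $\|x^n\|=O(x^{-g-1})=o(\psi(x))$. For $e\in J$ we have $z_e\ne0$, so $\|x^e\|\sim e|z_e|/x$, which eventually exceeds $\psi(x)$.

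$(\Rightarrow)$ Let $x\to\infty$ along a sequence realising $(I,J)$. Lemma~\ref{lem:read} supplies digits, and hence polynomials $f_i,f_l'$ depending on $x$. If $z_e=0$, then $\|x^e\|=O(x^{-2g})$ by \eqref{eq:read}. So $z_e\ne0$ for $e\in J$ and large $x$, and all these polynomials meet the support conditions.

By Lemma~\ref{lem:test}, we may pass to a subsequence along which each test $s(i,l,\sigma)$ has one of the $1+8gC$ outcomes. Colour $(i,l)$ by its list of outcomes, indexed by $\sigma\in S$. Choose a monochromatic $r\times r$ subgrid.

Suppose that for some $\sigma$ the common outcome is a pair $(j,k)$. On the subgrid we then have
\[
\left(\frac{Q_{s(i,l,\sigma)}}{B^j}\right)_{i,l}\ \longrightarrow\ \left(\frac{2k}{Gb_i+Gb_l+G\sigma+2-j}\right)_{i,l}.
\]
The limit is a non-zero multiple of a Cauchy matrix, so it is nonsingular. But \eqref{eq:bil} expresses each matrix on the left as a sum of at most $|F|<r$ matrices of rank at most one. Their determinants all vanish, a contradiction.

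So every outcome on the subgrid is $0$. For any $(i,l)$ in it and any large $x$ in the subsequence, $(f_i,f_l')$ solves the product problem. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
If $x^2\psi(x)\to\infty$, apply Theorem~\ref{thm:dec}. Otherwise $\psi(x)\sim cx^{-\theta}$ with $\theta\ge2$, and Theorem~\ref{thm:undec} applies for suitable $g$ and $C$. An equation then has no rational solution iff the sentence \eqref{eq:form} for its pattern is false for some $K$. By (H$\Q$) and Lemma~\ref{lem:threshold}, the truth of these sentences is undecidable. \qed
\end{proof}

\section{Recurrences with One Real Parameter}

We now prove Theorem~\ref{thm:rec}. Linear recurrence sequences can be multiplied together, so once the digits have been read we can evaluate a polynomial on them directly. Only Lemmas~\ref{lem:write} and~\ref{lem:read} are needed from Sec.~\ref{sec:undec}.

Take $P$ from (H$\Z$), and an integer $D\ge3$ bounding its degree. Call $b\in\N$ \emph{solvable} if $P(b,\cdot)$ has an integer zero. Given $b$, put
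\[
H(a_0,\dots,a_\nu)=a_0^D\,P(b,a_1/a_0,\dots,a_\nu/a_0).
\]
Fix $g=2$ and a layout $E=\{e_0,\dots,e_\nu\}$, independently of $b$. For $x>0$ and real $\omega$, define
\begin{gather*}
y_j=\frac{e_j+1}{e_j}\,x\sin(2\omega x^{e_j}),\\
\Phi(x,\omega)=x^{6D-1}\sum_{n\in I_E}\sin^{2D}(\omega x^n)+H(y_0,\dots,y_\nu)^2+(y_0-6)^2 .
\end{gather*}

\begin{lemma}[A trigonometric gap]\label{lem:gap}
If $b$ is solvable, then $\Phi(x,\pi)<1/2$ for some arbitrarily large $x$. Otherwise $\Phi(x,\pi)>2$ for all large $x$.
\end{lemma}
\begin{proof}
Given a zero $(a_1,\dots,a_\nu)$, put $a_0=1$ and apply Lemma~\ref{lem:write} with $z_{e_j}=a_j/(e_j+1)$. The first term of $\Phi(x,\pi)$ is $O(1/x)$, and $y_j\to2\pi a_j$. So $\Phi(x,\pi)\to(2\pi-6)^2<1/2$.

Conversely, suppose that $\Phi(x,\pi)\le2$ along a sequence $x\to\infty$. Then $\|x^n\|=O(x^{-3+1/(2D)})$ for $n\in I_E$. Lemma~\ref{lem:read} gives digits $z_e=O(B)$, and \eqref{eq:read} at $n=e-2\in I_E$ improves this to $z_e=O(B^{1/(2D)})$. Put $a_j=(e_j+1)z_{e_j}\in\Z$. By \eqref{eq:read} at $n=e_j$, we have $y_j=2\pi a_j+O(B^{-1})$. Therefore
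\[
H(y_0,\dots,y_\nu)=(2\pi)^DH(a_0,\dots,a_\nu)+O(B^{-1/2}).
\]
For large $x$, the bound $\Phi\le2$ now forces $a_0=1$ and $H(a_0,\dots,a_\nu)=0$. So $b$ is solvable. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:rec}]
As a polynomial in $x$ and the sines, $\Phi$ has degree at most $6D$ in $x$ and at most $2D$ in the sines. With $\ell=6D+M+1$, it follows that
\begin{equation}\label{eq:lip}
\Phi(x,\omega)=\Phi(x,\pi)+O(x^{\ell-1}|\omega-\pi|).
\end{equation}
We add two terms which keep $\omega$ close to $\pi$:
\[
\Psi(x,\omega)=\Phi(x,\omega)+x^{2\ell}\sin^2\omega+4\bigl(23\exp(-\omega)-1\bigr)^2-1 .
\]
Put $N=2\ell+2M+1$. For $t\in\N$ and $0<h<1$, let $U_t(h)$ be the result of the following replacements in $\Psi$, where $c\in\{1,2\}$ and $0\le n\le M$:
\[
\sin(c\omega x^n)\mapsto\operatorname{Im}\,(1+\mathrm{i}ch^{N-n})^t,\qquad \exp(-\omega)\mapsto(1-h^N)^t,\qquad x\mapsto1/h .
\]
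The first three terms remain non-negative, so $U_t(h)\ge-1$.

Write $x=1/h$ and $\omega=th^N$. If $\omega\ge5$, then $(1-h^N)^t\le\exp(-5)$, and the third term alone makes $U_t(h)>0$. If $\omega\le5$, then
\[
t\log(1+\mathrm{i}ch^{N-n})=\mathrm{i}c\omega x^n+O(h^{N-2M}),\qquad t\log(1-h^N)=-\omega+O(h^N).
\]
Hence, uniformly for $\omega\le5$ as $h\to0$,
\begin{equation}\label{eq:U}
U_t(h)=\Psi(x,\omega)+O(h).
\end{equation}
For $K\in\N$, put $V_t(h)=U_t(h)+Kh$.

[Case 1: $b$ is not solvable.] Suppose that $U_t(h)\le0$ along a sequence of pairs $(t,h)$ with $h\to0$. Then $\omega<5$, and by \eqref{eq:U} each of the first three terms of $\Psi$ is at most $1+o(1)$. The third term gives $2<\omega<4$, and the second then gives $\omega=\pi+O(x^{-\ell})$. By \eqref{eq:lip}, $\Phi(x,\pi)\le1+o(1)$, contradicting Lemma~\ref{lem:gap}.

So there is $h_1>0$ such that $U_t(h)>0$ for all $t$ and all $0<h<h_1$. For any $K>1/h_1$, every $V_t$ is strictly positive on $(0,1)$.

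[Case 2: $b$ is solvable.] Fix any $K$. Take a large $x$ with $\Phi(x,\pi)<1/2$, and put $h=1/x$ and $t=\lfloor\pi x^N\rfloor$. Then $\omega=\pi+O(x^{-N})$. Since $23<\exp(\pi)<24$, equations \eqref{eq:lip} and \eqref{eq:U} give
\[
V_t(h)\le\tfrac12+\tfrac4{24^2}-1+o(1)<0 .
\]
Keep this $t$ and let $h$ decrease to $0$. The third term tends to $4\cdot22^2$, so $V_t$ becomes positive. Thus the family $(V_t)$ has both negative values and zeros at arbitrarily small $h>0$.

It remains to exhibit the recurrence. Let $\Lambda_1,\dots,\Lambda_r$ be the distinct polynomials that are products of at most $2D$ factors, each of the form $1\pm\mathrm{i}ch^{N-n}$ or $1-h^N$. This list includes $1$, is closed under conjugation, and depends on neither $b$ nor $K$. Expanding gives
\[
h^{2\ell}V_t(h)=\sum_{j=1}^r\gamma_j(h)\Lambda_j(h)^t,\qquad\gamma_j\in\Q(\mathrm{i})[h].
\]
So the polynomials $h^{2\ell}V_t(h)\in\Q[h]$ satisfy the recurrence with characteristic polynomial $\prod_j(X-\Lambda_j(h))\in\Z[h][X]$. Their initial values are computable from $b$ and $K$.

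Fix a rational $h_0\in(0,1)$ so small that the $\Lambda_j$ take distinct values at every point of $(0,h_0]$, and replace $h$ by $h_0h$. The recurrence is now simple throughout $(0,1]$. By the two cases, (H$\Z$) and Lemma~\ref{lem:threshold}, both questions are undecidable for it. \qed
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Example 1}
We return to \eqref{eq:intro}. For $\psi(x)=x^{-3/2}$, take $x=B+B^{-2}$ with $B=100$:
\[
x=100.0001,\qquad x^2=10000.02000001,\qquad x^3=1000003.000003000001 .
\]
The tolerance is about $10^{-3}$. Thus $x$ and $x^3$ satisfy their predicates and $x^2$ does not, so the sentence is false.

For $\psi(x)=x^{-3}$, let $x>10$ satisfy the hypotheses and let $B$ be the nearest integer. Then $|x^3-B^3|<1/2$, so
\[
\|x^2\|\le|x^2-B^2|\le|x^3-B^3|=\|x^3\|<\psi(x).
\]
The sentence is true.

\subsection{Example 2}
At $\psi(x)=x^{-2}$, a single test need not force $Q_s=0$. Take $g=2$, $E=\{24\}$, $25\mid B$ and
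\[
x=B+\tfrac15B^{-24}-\tfrac{24}{25}B^{-49}.
\]
The predicates indexed by $I_E$ hold for large $B$. For $44\le n\le50$ we have
\[
x^n\equiv\frac{n(n-49)}{50}\,B^{n-50}+O(B^{n-75}).
\]
The main term is $O(B^{-3})$ for $n\le47$. At $n=48,49,50$ it equals $-\frac{24}{25}B^{-2}$, $0$ and $1$. So the test at $s=48$ passes, although $Q_{48}=1/25$. This is the outcome $(j,k)=(0,1)$ of Lemma~\ref{lem:test}.

\section{Discussion and Related Work}

The following results are closest to ours, or supplied ideas that we use.
\begin{itemize}
\item Passmore~\cite{passmore} decides the univariate theory with exact predicates. Theorem~\ref{thm:dec} follows his plan of first cutting the line into cells on which the polynomial inequalities are constant.
\item Weispfenning~\cite{weis} decides multivariate linear arithmetic over the reals and integers together. Bacik et al.~\cite{bacik} decide single-variable extensions of Presburger arithmetic by certain polynomial predicates.
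\item Gao, Avigad and Clarke~\cite{gac} show that allowing a numerical error makes a large class of bounded real sentences decidable. In our setting the variable is unbounded, and a shrinking error can destroy decidability.
\item Matiyasevich and Robinson~\cite{mr} code a tuple by widely spaced digits, so that a power of the code displays monomials in the tuple. We borrow this idea, along with Kronecker's substitution. They have two integer variables, from which the base and the code are obtained, and use polynomials with arbitrary coefficients. Here one real number holds both base and code, and only its powers are tested.
\item Richardson~\cite{rich} and Laczkovich~\cite{lacz} prove undecidability in one real variable using nested sines and ring operations on their values. Lemma~\ref{lem:gap} is in their tradition. Neither device is available in the language of Theorem~\ref{thm:main}.
\item Case 1 of Lemma~\ref{lem:indep} is the classical nested interval construction for powers modulo one. The use of combinations of consecutive powers goes back to Pisot. See~\cite{bugeaud} for both. The first steps of Lemma~\ref{lem:read} are akin to the fact that very good rational approximations to successive powers lie on the Veronese curve~\cite{badbug}.
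\item Gerhold and Kauers~\cite{gk} prove parametric inequalities for recurrences by induction and real algebra, without a guarantee of termination. Theorem~\ref{thm:rec} shows that no complete procedure exists, even for one parameter and coefficients independent of $t$.
\item Baier et al.~\cite{baier} decide whether a linear dynamical system with one parameter can reach a given point. Theorem~\ref{thm:rec}, in which the initial vector also depends on the parameter, concerns reaching a hyperplane or a half-space. De les Coves et al.~\cite{moments} prove undecidability of a positivity problem for recurrences over multivariate polynomial rings.
\end{itemize}

Theorem~\ref{thm:undec} is proved without (H$\Q$), which enters only in the last step of Theorem~\ref{thm:main}. Rational solutions arise naturally in the reduction, because a vanishing condition $Q_s=0$ is unchanged when all the digits are scaled.

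Our decision procedure covers powers of the variable only. If predicates $(p(x)\approx\Z)$ are allowed for all $p\in\Z[x]$, the undecidable cases of course remain undecidable. Lemma~\ref{lem:indep} no longer applies, however, and we do not know whether this larger theory is decidable for $\psi(x)=x^{-\theta}$ with $1<\theta<2$.

\section{Conclusion}

For tolerances that are semialgebraic over $\Q$ and tend to zero, we have determined when univariate real algebra with predicates for almost integer powers is decidable. If $x^2\psi(x)\to\infty$, the predicates are independent near infinity. Otherwise their conjunctions and negations express solvability of arbitrary equations over $\Q$. The same digit expansions show that one real parameter makes positivity and the existence of zeros undecidable for a fixed simple linear recurrence.

\end{document}
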